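\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\B}{\mathsf B}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\spn}{sp}

\title{One trajectory is as good as a generative model\\ in average-reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
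Most sample complexity results for average-reward Markov Decision Processes (MDPs) assume a generative model. An agent confined to one trajectory can imitate this model by travelling to each state-action pair, at the price of a factor $D$, the diameter. We show that this factor can be removed. Every communicating MDP has a lazy version, obtained by adding self-loops, in which no policy is more than twice slower and whose generative model is cheap to simulate. We give an online algorithm that finds such a version without prior knowledge. It returns $n$ exact, independent samples of each of the $SA$ transitions within $\cO(SAn)+\widetilde\cO(SAD\log(1/\delta))$ steps, and both terms are necessary. As a consequence, generative algorithms for best policy identification and for constrained or multi-objective problems can be run online as black boxes, with essentially the sample complexity that they have under uniform sampling. We also determine the complexity of reward-free exploration from one trajectory, which is $SAD(S+\log(1/\delta))/\varepsilon^2$ up to logarithmic factors.
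\end{abstract}

\section{Introduction}

In reinforcement learning, an agent must find a good way to act in an environment that it can only discover by acting. When the task never ends, performance is naturally measured by the long-run reward per step. This criterion has no horizon or discount to tune. It also offers no reset, so the agent has to travel to every place where it wants data.

Formally, a Markov Decision Process (MDP) $\cM$ has a set $\cS$ of $S\ge2$ states, $A$ actions, and a set $\cZ$ of $SA$ state-action pairs. Playing $z=(s,a)$ gives a known mean reward $r(z)\in[0,1]$ and leads to a state drawn from an unknown distribution $p_z$. The gain of a stationary policy $\pi$ is $g_\pi(s)=\lim_T\frac1T\bE_\pi[\sum_{t<T}r(z_t)\mid s_0=s]$, where $z_t=(s_t,a_t)$. We assume throughout that $\cM$ is communicating, that is, its diameter $D$ is finite. The optimal gain $g^\star$ is then the same in all states. In best policy identification, the agent must stop and return, with probability at least $1-\delta$, a policy with $g_{\widehat\pi}(s)\ge g^\star-\varepsilon$ for all $s$.

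A \emph{generative model} lets the agent sample any pair at any time. In the \emph{online} setting it follows a single trajectory. Tuynman, Degenne and Kaufmann \cite{TDK} gave algorithms without prior knowledge for both settings. Their online algorithm is the generative one run on top of a sample collection routine, and this conversion turns a complexity of $SAD/\varepsilon^2$ into $SAD^2/\varepsilon^2$. They asked whether the extra factor is needed. Wang \cite{Wang26} recently removed it for small $\varepsilon$, with an estimator and an analysis designed for non-uniform samples. This leaves a broader question. Does each generative result have to be proved again for the online setting, or is there a conversion that loses nothing?

At first sight there is none. If half of the states can only be entered once every $D$ steps, then $n$ samples of every pair do cost $\Omega(SADn)$ steps. We get around this obstacle by simulating the generative model of a different MDP, which has the same good policies.

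\paragraph{Contributions}
In Section~\ref{sec:lazy} we observe that a pair that is hard to reach can be made lazy, so that most of its samples are self-loops which the agent can generate by itself. Since no policy visits such pairs often, no policy is slowed down much. Our main result, Theorem~\ref{th:sim} in Section~\ref{sec:sim}, is an online algorithm that chooses the laziness of each pair and produces $n$ exact samples per pair in $\cO(SAn)+\widetilde\cO(SAD\log(1/\delta))$ steps. It rests on a new exploration routine whose overhead is linear in $SA$ (Theorem~\ref{th:deplete}). The same routine collects any prescribed numbers of samples in near-optimal time on every MDP (Theorem~\ref{th:collect}). In Section~\ref{sec:algos} we derive a black-box conversion of generative algorithms and an algorithm for reward-free exploration. Section~\ref{sec:lower} gives matching lower bounds for the simulation and for reward-free exploration.

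\section{Related work}\label{sec:related}

We first introduce the quantities that appear in existing bounds. The diameter $D$ is the maximum over $s\ne s'$ of the smallest expected time needed to go from $s$ to $s'$. For $f\in\mathbb R^{\cS}$ and $z=(s,a)$ we write $f(z)=f(s)$, $p_zf=\sum_xp_z(x)f(x)$ and $\spn(f)=\max f-\min f$. Following a fastest policy between a maximizer and a minimizer of $f$ shows that, for $c\ge0$,
\begin{equation}\label{eq:span}
\big(\forall z,\ f(z)-p_zf\le c\big)\ \text{ or }\ \big(\forall z,\ p_zf-f(z)\le c\big)\quad\Longrightarrow\quad\spn(f)\le cD .
\end{equation}
A \emph{flow} is a distribution $\mu$ on $\cZ$ such that $\sum_z\mu(z)(p_zf-f(z))=0$ for all $f$. Let $\Omega$ be the set of flows. The optimal gain of a reward $b\in\mathbb R^{\cZ}$ is $g^\star(b)=\max_{\mu\in\Omega}\ip\mu b$, and there is a bias vector $h$ such that \cite{Puterman}
\begin{equation}\label{eq:bellman}
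\forall s,\qquad\max_a\{b(s,a)+p_{s,a}h\}-h(s)=g^\star(b).
\end{equation}
If $b\ge0$, then \eqref{eq:span} gives $\spn(h)\le Dg^\star(b)$, and so $b\le(D+1)g^\star(b)$. For $b=r$ we write $H_r=\spn(h)\le D$. The \emph{cost} of a vector $q\in\mathbb R_+^{\cZ}$ is
\[
\cC(q)=\max\{\ip qb:\ b\ge0,\ g^\star(b)\le1\}.
\]
By duality, it is the least $T$ such that $T\mu\ge q$ for some flow $\mu$. The function $\cC$ is monotone and sublinear, and $SA\le\cC(\mathbf 1)\le SA(D+1)$.

In the whole paper $\delta\le1/2$, and $C$ denotes universal constants. The notation $\widetilde\cO$ hides logarithms of $S,A,D,1/\varepsilon,\log(1/\delta)$ and of the number of requested samples. The symbol $\B$ stands for any quantity that is $\widetilde\cO(SAD\log(1/\delta))$.

\begin{table}[ht]
\centering
\caption{Number of steps in the online setting, without logarithmic factors}\label{tab}
\medskip
\begin{tabular}{lll}
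\toprule
Task & Reference & Bound\\\midrule
$n$ samples per pair of $\cM$ & \cite{GOSPRL} & $SADn+S^2AD^{3/2}$\\
$n$ samples per pair of a lazy version & This paper & $SAn+SAD$\\\midrule
Best policy identification & \cite{TDK} & $SAD^2/\varepsilon^2+S^2AD^3$\\
 & \cite{Wang26} & $SA(H_r+1)/\varepsilon^2+SAD/\varepsilon+SAD\min(S,D)$\\
 & This paper & $SAD/\varepsilon^2$\\
 & \cite{WWY} & $SAD/\varepsilon^2$ (lower bound)\\\midrule
Reward-free exploration & This paper & $S^2AD/\varepsilon^2$ (upper and lower bound)\\
\bottomrule
\end{tabular}
\end{table}

With a generative model, best policy identification needs $\Omega(SAD\log(1/\delta)/\varepsilon^2)$ samples in the worst case \cite{WWY}. Zurek and Chen matched this bound with $H_r$ in place of $D$, first with knowledge of $H_r$ \cite{ZC23} and then without it \cite{ZC25}. Table~\ref{tab} summarizes online results. Lee, Ryu and Aggarwal \cite{LRA} also learn from one trajectory, with bounds that depend on a behavior policy.

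The closest work is that of Wang \cite{Wang26}. It uses the cost $\cC$, the coverage coefficient $g^\star(1/w)$, the log-barrier design and a pilot phase with inverse-count rewards. We use all four. A similar design appears in episodic MDPs in \cite{LYCF}. What is new here is the change of time, which makes the conversion independent of the algorithm being converted, and an exploration routine that saves the factor $\min(S,D)$. Sample collection was studied in \cite{GOSPRL}, and in \cite{CovGame} for episodic MDPs. Reward-free exploration is well understood in episodic MDPs \cite{Jin20,Menard21}. We know of no earlier optimal bound for it in the online average-reward setting.

\section{On slowing down an MDP}\label{sec:lazy}

\begin{defi}
For $\lambda\in(0,1]^{\cZ}$, the \emph{lazy version} $\cM^\lambda$ is the MDP in which $z=(s,a)$ moves according to $p_z$ with probability $\lambda(z)$, and stays in $s$ otherwise. Its transitions are denoted by $p^\lambda_z$. Its \emph{slowdown} is $\kappa(\lambda)=\max_{\mu\in\Omega}\ip\mu{1/\lambda}$.
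\end{defi}

This is the classical data transformation of semi-Markov control \cite{Schweitzer}. To a policy $\widetilde\pi$ of $\cM^\lambda$ we associate the policy $\pi(a|s)\propto\lambda(s,a)\widetilde\pi(a|s)$ of $\cM$. The two coincide when $\widetilde\pi$ is deterministic. For a target $c\in[0,1]$, we let $r_c=\lambda r+(1-\lambda)c\in[0,1]^{\cZ}$.

\begin{lem}\label{lem:lazy}
Suppose that $\kappa(\lambda)\le2$, and let $\eta\ge0$.
\begin{enumerate}
\item[(i)] The diameter of $\cM^\lambda$ lies in $[D,4D]$.
\item[(ii)] There is a bijection $\mu\mapsto\widetilde\mu$ between the flows of $\cM$ and those of $\cM^\lambda$ such that, for all $r$ and $c$, $\ip\mu r-c=\kappa_\mu(\ip{\widetilde\mu}{r_c}-c)$ with $\kappa_\mu\in[1,2]$.
\item[(iii)] If the optimal gain of $(\cM^\lambda,r_c)$ is at most $c+\eta$, then $g^\star(r)\le c+2\eta$. If $\widetilde\pi$ has gain at least $c-\eta$ from every state of $(\cM^\lambda,r_c)$, then $\pi$ has gain at least $c-2\eta$ from every state of $(\cM,r)$.
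\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:lazy}. One sample of each pair of $\cM^\lambda$ uses on average $\lambda(z)$ real samples of $z$. So we want $\kappa(\lambda)\le2$ and $\cC(\lambda)=\cO(SA)$ at the same time.

Such a vector always exists. Let $w$ maximize $\sum_z\log w(z)$ over $\Omega$. It is positive, and first-order optimality gives $\ip\mu{1/w}=SA$ for every flow $\mu$. Hence
\[
\lambda=\frac{SA\,w}{1+SA\,w}\qquad\text{satisfies}\qquad\kappa(\lambda)=2\quad\text{and}\quad\cC(\lambda)\le SA .
\]
In geometric terms, a projective rescaling of $\Omega$ in the style of Karmarkar \cite{Karmarkar} is again the flow polytope of an MDP. It remains to find such a $\lambda$, and to collect the samples, when nothing is known about $\cM$.

\section{Simulating a generative model without prior knowledge}\label{sec:sim}

The following is our main result. It concerns Algorithm~\ref{alg:sim} below, whose only inputs are $S,A,n$ and $\delta$.

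\begin{theo}\label{th:sim}
On every communicating MDP and from every initial state, $\textsc{Simulate}(n,\delta)$ has the following properties.
\begin{enumerate}
\item[(i)] It first chooses a vector $\lambda$. There is a table $(X_{z,i})_{z\in\cZ,\,i\le n}$ whose entries are, conditionally on $\lambda$, independent with $X_{z,i}\sim p^\lambda_z$. If the algorithm stops, it returns $\lambda$ and this table.
\item[(ii)] With probability at least $1-\delta$, we have $\kappa(\lambda)\le2$ and the number of steps is at most
\[
C\,SAn+\widetilde\cO\big(SAD\log(1/\delta)\big).
\]
\end{enumerate}
\end{theo}

All the navigation is done by one routine, which we describe first.

\subsection{Depleting a reward}

Consider auxiliary rewards $b_0\ge b_1\ge\dots\ge0$ in $\mathbb R^{\cZ}$. The vector $b_t$ is revealed at time $t$ and may depend arbitrarily on the past. We want to collect these rewards at a constant rate until no policy can earn more than $1$ per step.

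The routine maintains potentials $0=v_0\le v_1\le\dots$ in $\mathbb R^{\cS}$, updated as in real-time dynamic programming \cite{Korf,BBS}. It needs lower bounds $\ell_t(z)$ on $p_zv_t$, which we now define.

A \emph{window} of scale $j\ge0$ is a set of times $W=[i2^j,(i+1)2^j)$. Its \emph{increment} is $d_W=v_{(i+1)2^j}-v_{i2^j}$. A window $w$ is a \emph{right window} if $i$ is odd. We then denote by $w^-$ the window of the same scale just before it, and by $w^+=w^-\cup w$ its parent. The binary expansion of $t$ gives $v_t=\sum_{w}d_{w^-}$, where the sum is over the right windows that contain $t$.

We estimate each $p_zd_{w^-}$ from the transitions observed during $w$ only. Let $u$ be the first time in $w$, and let $L_w=\lceil6000\log(SA(u+1)/\delta)\rceil$. Suppose that $z$ was played $i$ times in $[u,t)$, and set $k=\lfloor i/L_w\rfloor$. Split the first $kL_w$ successors of these visits, in a fixed way, into $L_w$ groups of size $k$. For each group, sum $d_{w^-}$ over the group and divide by $k+1$. Let $\ell_{t,w}(z)$ be the $\lceil L_w/26\rceil$-th smallest result. Finally, let $\ell_t(z)=\sum_w\ell_{t,w}(z)$, over the right windows that contain $t$.

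\begin{algo}[$\textsc{Deplete}((b_t),\delta)$]\label{alg:deplete}
Set $v_0=0$. For $t=0,1,\dots$
\begin{enumerate}
\item If $v_t(s)>0$ for every $s$, stop and set $\tau=t$.
\item Play an action $a_t$ that minimizes $\ell_t(s_t,a)-b_t(s_t,a)$.
\item Set $v_{t+1}(s_t)=\max\{v_t(s_t),\,1-b_t(z_t)+\ell_t(z_t)\}$, and $v_{t+1}(s)=v_t(s)$ for $s\ne s_t$.
\end{enumerate}
\end{algo}

\begin{theo}\label{th:deplete}
With probability at least $1-\delta$, every integer $T\le\tau$ satisfies
\[
T\le4\sum_{t<T}b_t(z_t)+Cx\log^{11}x,\qquad\text{where }x=SAD\log(SA/\delta),
\]
and if $\tau$ is finite then $g^\star(b_\tau)\le1$.
\end{theo}

\paragraph{Sketch of proof}
Wherever $v_t$ is positive, $v_t(z)\le1-b_t(z)+p_zv_t$. This gives the second claim, and it keeps $v_t$ below $D+1$. Each step is then paid for by a reward, an increase of $v$, or an estimation error.

The difficulty is to bound the errors. Since $v_t$ depends on all past data, the usual way to reuse old samples is a bound that is uniform over vectors, and this costs a factor $S$. We instead evaluate each increment on later samples only, a multi-scale form of variance reduction \cite{SWWY,ZZJ}. Recent increments have few such samples. However, their one-step entropies along the trajectory sum to $\widetilde\cO(T)+\B$. This controls moderate fluctuations. Rare large jumps are controlled by the entropy at a coarser scale, where each of them is counted many times. The full proof is in Appendix~\ref{app:deplete}.\qed

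\subsection{Collecting samples and choosing the rates}

In each of the next two algorithms, $N_t(z)$ is the number of visits to $z$ since that algorithm started. The first one collects $q(z)$ samples of each pair with exponential weights, as is done in \cite{CovGame} for episodic MDPs.

\begin{algo}[$\textsc{Collect}(q,\delta)$]\label{alg:collect}
Let $\rho=\lceil\log(SA)\rceil$ and $q'=q+\rho$. For $\beta=1,2,4,\dots$, run \textsc{Deplete} with confidence $\delta/(4\beta)$ and rewards $b_t=(\beta/q')\exp(-\rho N_t/q')$. Stop as soon as $N_t\ge q$.
\end{algo}

\begin{theo}\label{th:collect}
For every $q\in\mathbb N^{\cZ}$, with probability at least $1-\delta$, \textsc{Collect} stops within $C\,\cC(q)+\B$ steps.
\end{theo}

This is optimal on every MDP, up to the constant and the additive term. Indeed, by Lemma~\ref{lem:counts} in the appendix, any algorithm needs $\cC(q)/3-\B$ steps with probability $1-\delta$. The leading term in \cite{GOSPRL} is $D\|q\|_1$, which can be $D$ times larger than $\cC(q)$.

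\begin{algo}[$\textsc{Simulate}(n,\delta)$]\label{alg:sim}
Let $P=\lceil\log_2n\rceil+1$.
\begin{enumerate}
\item For $\beta=1,2,4,\dots,2^{P-1}$, run \textsc{Deplete} with confidence $\delta/(6P)$ and rewards $b_t=\beta/(1+N_t)$. With $N$ the final counts, set $\lambda=\min\{1,(1+N)/n\}$.
\item For each $z$, toss $n$ coins of bias $\lambda(z)$, and let $q(z)$ be the number of heads. Run $\textsc{Collect}(q,\delta/3)$.
\item For $z=(s,a)$, let $X_{z,i}=s$ if the $i$-th coin shows tails. Otherwise let $X_{z,i}$ be the first unused successor of $z$ observed in step 2. Return $\lambda$ and $X$.
\end{enumerate}
\end{algo}

\paragraph{Sketch of proof of Theorem~\ref{th:sim}}
After step 1, Theorem~\ref{th:deplete} gives $g^\star(n/(1+N))\le1$, and so $\kappa(\lambda)\le2$. The guarantee of each run limits the reward available in the next one, so step 1 takes $\cO(SAn)+\B$ steps. The counts of a trajectory are close to a multiple of a flow. Hence $\cC(n\lambda)=\cO(SAn)+\B$, and Theorem~\ref{th:collect} bounds step 2. Details are in Appendix~\ref{app:sim}.\qed

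\section{Algorithms for the online setting}\label{sec:algos}

\subsection{A black-box conversion}

We consider two problems. The first is best policy identification with a deterministic output. The second is the \emph{target problem}, which covers the decision versions of constrained and multi-objective learning. Given rewards $r^1,\dots,r^d$ and targets $c_1,\dots,c_d\in[0,1]$, the agent must return a stationary policy whose gain for $r^i$ is at least $c_i-\varepsilon$, for every $i$ and from every state. It may instead answer ``infeasible'', provided that no flow satisfies $\ip\mu{r^i}\ge c_i$ for all $i$.

\begin{theo}\label{th:convert}
Let $\mathsf{Alg}$ be a generative algorithm for one of these problems. Suppose that on every MDP with $S$ states, at most $A+1$ actions and diameter at most $D$, with probability $1-\delta$, it answers correctly after at most $n(D,\varepsilon,\delta)$ calls to each pair. Here $n$ is nonincreasing in $\varepsilon$ and $\delta$, and $\mathsf{Alg}$ is not given $D$. Then there is an online algorithm without prior knowledge that, for $\varepsilon\le1$ and with probability $1-\delta$, answers correctly within
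\[
C\,SA\,2^k+\widetilde\cO\big(SAD\log(1/\delta)\big)
\]
steps, where $k\ge1$ is the least integer such that $2^k\ge n\big(4D,\frac\varepsilon6,\frac{\delta\varepsilon}{28k^2}\big)$.
\end{theo}

The proof is in Appendix~\ref{app:convert}. Applied to the generative algorithm of \cite{TDK}, the theorem shows that its bound holds online too. We can also apply it to the algorithm of \cite{ZC25}, which needs no prior knowledge and makes $(H_r+1)\varepsilon^{-2}\,\mathrm{polylog}(SA(H_r+1)/(\delta\varepsilon))$ calls to each pair. This gives an online complexity of $SAD/\varepsilon^2$ up to logarithms for every $\varepsilon\le1$. In \cite{Wang26} this rate was left open for general MDPs when $\varepsilon^2\min(S,D)>1$.

\subsection{Reward-free exploration}

In reward-free exploration the agent interacts with $\cM$ without being given a reward. It then returns a map $r\mapsto\widehat\pi_r$. The map is \emph{$\varepsilon$-correct} if $\widehat\pi_r$ is $\varepsilon$-optimal for every $r\in[0,1]^{\cZ}$.

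We explore with $\textsc{Simulate}(n,\delta/2)$. Let $\widehat p_z$ be the empirical distribution of $X_{z,1},\dots,X_{z,n}$, and define the Hellinger balls
\begin{equation}\label{eq:balls}
\cB_z=\big\{p':\|\sqrt{p'}-\sqrt{\widehat p_z}\|_2\le\zeta\big\},\qquad\zeta^2=\frac{2(S+\log(2SA/\delta))}{n}.
\end{equation}
A \emph{certificate of width $\eta$} for $r$ consists of a target $c\in[0,1]$, a deterministic policy $\pi$ and two vectors $\overline h,\underline h$ such that, for all $z$ and all $p'\in\cB_z$,
\begin{equation}\label{eq:cert}
r_c(z)+p'\overline h-\overline h(z)\le c+\eta,\qquad\text{and}\qquad r_c(z)+p'\underline h-\underline h(z)\ge c-\eta\ \text{ if }z=(s,\pi(s)).
\end{equation}
This is a version, for $\cM^\lambda$, of the value iteration stopping rule with optimized bias proposed in \cite{TDK}. Let $\eta_r$ be the least $\eta\in\{\zeta,2\zeta,4\zeta,\dots\}$ for which a certificate exists, and let $\widehat\pi_r$ be its policy.

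\begin{theo}\label{th:rf}
(i) With probability at least $1-\delta$, exploration takes at most $C\,SAn+\B$ steps and, for all $r\in[0,1]^{\cZ}$ and all $s$,
\[
g^\star(r)-g_{\widehat\pi_r}(s)\le4\eta_r\le C\sqrt{\frac{(H_r+1)(S+\log(A/\delta))}{n}} .
\]
(ii) There is an online algorithm without prior knowledge that, for $\varepsilon\le1$ and with probability at least $1-\delta$, returns an $\varepsilon$-correct map after at most
\[
C\,\frac{SAD\,(S+\log(A/\delta))}{\varepsilon^2}+\widetilde\cO\big(SAD\log(1/\delta)\big)\quad\text{steps.}
\]
\end{theo}

\paragraph{Sketch of proof}
A slightly concave transform of the true bias satisfies the Bellman inequality with a slack proportional to the variance. This slack absorbs every perturbation in $\cB_z$. The same argument, applied to hitting times, certifies an upper bound on $D$. See Appendix~\ref{app:rf}.\qed

\section{On the optimality of these bounds}\label{sec:lower}

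\begin{theo}\label{th:lbrf}
Let $m\ge8$ be a power of two, $S=4m-1$, $A\ge2$, $D\ge4\log_2(2m)$ and $\varepsilon\le1/100$. Suppose that on every MDP of this size and of diameter at most $D$, an algorithm returns an $\varepsilon$-correct map within $T$ steps with probability at least $1/2$. Then $T\ge S^2AD/(C\varepsilon^2)$, even if the algorithm has a generative model.
\end{theo}

Together with the lower bound of \cite{WWY}, this shows that Theorem~\ref{th:rf}(ii) is optimal up to logarithms. Its leading term is optimal up to a constant when $\log A\le S$. Moreover, Theorem~\ref{th:rf}(i) uses nothing but the guarantee of Theorem~\ref{th:sim}. So the term $SAn$ in Theorem~\ref{th:sim} cannot be improved by more than a constant. The additive term is needed too, already for $n=1$.

\begin{theo}\label{th:lbsim}
Let $m\ge2$ be a power of two, $S=2m$, $A\ge2$ and $D\ge2\log_2(2m)$. Suppose that on every MDP of this size and of diameter at most $D$, an online algorithm satisfies Theorem~\ref{th:sim}(i) with $n=1$ and, with probability at least $3/4$, stops within $T$ steps with $\kappa(\lambda)\le2$. Then $T\ge S(A-1)D/16$.
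\end{theo}

Both results are proved in Appendix~\ref{app:lower}.

\section{Conclusion and perspective}

Up to a change of time, one trajectory of a communicating MDP provides a generative model at a constant cost per sample, after an overhead of order $SAD$. No prior knowledge is needed. This carries generative guarantees over to the online setting, and it gives the optimal rate for reward-free exploration.

The conversion has limits. It charges every pair for the largest number of calls made to any pair, so it does not preserve the instance-dependent savings of adaptive sampling. Theorem~\ref{th:convert} is stated in terms of $D$, because the bias span of $(\cM^\lambda,r_c)$ may exceed $H_r$ when $c\ne g^\star$. Thus, for a single reward with $H_r\ll D$ and small $\varepsilon$, the bound of \cite{Wang26} can be smaller than ours. Finally, \textsc{Simulate} runs in polynomial time, but we have not studied the computation of the certificates \eqref{eq:cert}, and we have not tried to reduce the logarithms in $\B$.

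\appendix

\section{Proof of Lemma~\ref{lem:lazy}}\label{app:lazy}

We use the identity $p^\lambda_zf-f(z)=\lambda(z)(p_zf-f(z))$.

(i) Fix a state $x$ and let $V\in[0,D]^{\cS}$ be the optimal expected time to reach $x$ in $\cM$. We have $V(z)-p_zV\le1$ for all $z$, with equality for some action in each state $s\ne x$. Hence $V(z)-p^\lambda_zV\le1$ for all $z$. By \eqref{eq:span} in $\cM^\lambda$, the diameter of $\cM^\lambda$ is at least $\spn(V)$, which equals $D$ for some $x$.

Now let $h$ solve \eqref{eq:bellman} for $b=1/\lambda$. Then $p_zh-h(z)\le2-1/\lambda(z)$ and $\spn(h)\le2D$. For $f=2V+h$, each state $s\ne x$ has an action with $p_zf-f(z)\le-1/\lambda(z)$, that is, $p^\lambda_zf-f(z)\le-1$. These actions reach $x$ in $\cM^\lambda$ in expected time at most $\spn(f)\le4D$.

(ii) By the identity, $\mu$ satisfies the balance equations of $\cM$ if and only if $\mu/\lambda$ satisfies those of $\cM^\lambda$. Let $\kappa_\mu=\ip\mu{1/\lambda}\in[1,2]$ and $\widetilde\mu=\mu/(\kappa_\mu\lambda)$. The formula follows from $r_c-c=\lambda(r-c)$.

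(iii) The bijection maps the stationary state-action distributions of $\pi$ onto those of $\widetilde\pi$. The smallest gain of a policy over initial states is its smallest mean reward over these distributions. Both claims now follow from (ii).\qed

\section{Complements for Section~\ref{sec:sim}}

\subsection{Proof of Theorem~\ref{th:deplete}}\label{app:deplete}

Let $U=D+1$. For $f\in\mathbb R_+^{\cS}$ and $x_1,x_2,\dots$ i.i.d.\ from $p_z$, define
\[
\Ent_z(f)=p_z(f\log f)-(p_zf)\log(p_zf),\qquad\dev_{z,k}(f)=\bE\Big|\frac1k\sum_{i\le k}f(x_i)-p_zf\Big|,
\]
with $\dev_{z,0}=0$. Note that $\dev_{z,k}$ is a seminorm. We write $\Var_z(f)$ for the variance of $f$ under $p_z$. The auxiliary Lemmas~\ref{lem:freedman}, \ref{lem:drift} and~\ref{lem:ent} are in Appendix~\ref{app:aux}.

\begin{lem}\label{lem:est}
With probability at least $1-\delta/2$, for all $t$, all right windows $w\ni t$ and all $z$,
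\begin{equation}\label{eq:est}
0\le p_zd_{w^-}-\ell_{t,w}(z)\le\frac{p_zd_{w^-}}{k+1}+52\dev_{z,k}(d_{w^-}),
\end{equation}
where $k$ is the group size used in $\ell_{t,w}(z)$.
\end{lem}

\begin{proof}
Fix $z$, $k$ and $w$, and condition on the past at the first time $u$ of $w$. Then $d=d_{w^-}$ is fixed. The subsequent successors of $z$ are i.i.d.\ from $p_z$, once completed with independent draws. The claim is trivial if $k=0$ or $p_zd=0$. Otherwise let $Y$ be the result computed for one group.

Feige's inequality \cite[Theorem 1]{Feige} states that a sum of $k$ independent nonnegative variables of mean $1$ is less than $k+1$ with probability at least $1/13$. So $\bP(Y\le p_zd)\ge1/13$. By Markov's inequality, $p_zd-Y$ exceeds the right side of \eqref{eq:est} with probability at most $1/52$. By Hoeffding's inequality, except with probability $2e^{-L_w/1352}$, the first event occurs for at least $L_w/26$ groups and the second for fewer than $L_w/26$ groups. This gives \eqref{eq:est}.

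A right window is determined by its first time $u\ge1$, and its length is at most $u$. The total failure probability is thus at most $\sum_{u\ge1}2SAu\,(\delta/(SA(u+1)))^4\le\delta/2$.
\end{proof}

We work on the event of Lemma~\ref{lem:est}. Martingale inequalities are applied to sums stopped at $\tau$ or at the first violation of \eqref{eq:est}.

\paragraph{An invariant}
For all $t\le\tau$ and all $z$,
\begin{equation}\label{eq:inv}
v_t(z)=0\qquad\text{or}\qquad v_t(z)\le1-b_t(z)+p_zv_t .
\end{equation}
Indeed, when $v(s)$ is raised at time $t$, its new value is $\min_a\{1-b_t(s,a)+\ell_t(s,a)\}$, and $\ell_t(z)\le p_zv_t$. Afterwards the right side of \eqref{eq:inv} can only increase.

At time $\tau$ the second alternative holds for all $z$. Averaging it against any flow gives $g^\star(b_\tau)\le1$. In both cases of \eqref{eq:inv},
\[
G_t(z):=1+p_zv_t-v_t(z)\ge0 .
\]
For $t<\tau$ we have $\min v_t=0$, so $v_t\le D$ by \eqref{eq:span}, and then $v_{t+1}\le U$. In particular $\sum_{t<\tau}\|v_{t+1}-v_t\|_1\le SU$.

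\paragraph{The entropy of the increments}
Let $e^j_t=v_t-v_u$, where $u$ is the first time of the window of scale $j$ that contains $t$. For an integer $1\le T\le\tau$, let $J_0=\lceil\log_2T\rceil$, $\Lambda=\log(eU)$ and $J=J_0+\lceil\Lambda\rceil$. Define
\[
\Xi=\sum_{t<T}\big(p_{z_t}v_t-v_t(s_{t+1})\big),\qquad\cE_j=\sum_{t<T}\Ent_{z_t}(e^j_t),\qquad\cE=\sum_{j=0}^{J_0}\cE_j .
\]

\begin{lem}\label{lem:budget}
Outside a further event of probability $\delta/2$, for all $T\le\tau$,
\[
|\Xi|\le T/4+CU\log(1/\delta)\qquad\text{and}\qquad\cE\le CJ^2T+CJ^3U(S+\log(J/\delta)).
\]
\end{lem}

\begin{proof}
The first bound is Lemma~\ref{lem:drift} at level $\delta/4$. Since $v_t\le v_{t+1}$, we have $\sum_{t<T}(v_t(s_{t+1})-v_t(s_t))\le U$. Therefore
\begin{equation}\label{eq:gaps}
\sum_{t<T}G_t(z_t)\le T+U+\Xi\le2T+CU\log(1/\delta).
\end{equation}

Let $\varphi(x)=x\log(x/U)-x$. It maps $[0,U]$ to $[-U,0]$, and $\Ent_z(f)=p_z\varphi(f)-\varphi(p_zf)$. As $\varphi'(x)=\log(x/U)$ and $\int_0^1\log(1/x)\,dx=1$,
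\begin{equation}\label{eq:phi}
0\le\varphi(x)-\varphi(y)\le\Lambda(y-x)+1\qquad\text{for }0\le x\le y\le U .
\end{equation}
Fix $j$, write $e_t=e^j_t$, and let $\xi_t=p_{z_t}\varphi(e_t)-\varphi(e_t(s_{t+1}))$. Then
\[
\Ent_{z_t}(e_t)=\xi_t+\big[\varphi(e_t(s_{t+1}))-\varphi(e_t(s_t))\big]+\big[\varphi(e_t(s_t))-\varphi(p_{z_t}e_t)\big].
\]

We have $p_ze_t-e_t(z)=G_t(z)-G_u(z)\le G_t(z)$. By \eqref{eq:phi}, the second bracket is at most $\Lambda G_t(z_t)+1$.

In the first bracket, replacing $e_t(s_{t+1})$ by $(v_{t+1}-v_u)(s_{t+1})$ costs at most $\Lambda\|v_{t+1}-v_t\|_1+1$. After this replacement, the sum over each window telescopes to a nonpositive number, because $e_u=0$ and $\varphi\le0=\varphi(0)$. So the first brackets sum to at most $\Lambda SU+T$.

The $\xi_t$ are martingale differences bounded by $U$. By \eqref{eq:phi} and Lemma~\ref{lem:ent}(i), their conditional variance is at most $2\Lambda^2\Var_{z_t}(e_t)+2\le4\Lambda^2U\Ent_{z_t}(e_t)+2$. We apply Lemma~\ref{lem:freedman} with $\theta=1/(8\Lambda^2U)$ at level $\delta_j=\delta/(8(j+1)^2)$. It gives $\sum_{t<T}\xi_t\le\cE_j/2+T+8\Lambda^2U\log(1/\delta_j)$.

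With \eqref{eq:gaps}, we obtain $\cE_j\le C\Lambda T+C\Lambda^2U(S+\log(1/\delta_j))$. Since $\sum_j\delta_j\le\delta/4$, it remains to sum over the $J_0+1\le J$ scales.
\end{proof}

\paragraph{The total estimation error}
Let $\mathrm{Err}=\sum_{t<T}(p_{z_t}v_t-\ell_t(z_t))$, and let $L\le CJ\log(SA/\delta)$ bound every $L_w$ used before $T$.

\begin{lem}\label{lem:err}
For every $K\ge1$, $\ \mathrm{Err}\le C\,(K^2J^4L\,SAU+J\cE/K)$.
\end{lem}

\begin{proof}
Only visits before $T$ are counted, and we set $v_t=v_T$ for $t>T$. All windows below lie in $W_0=[0,2^{J_0})$. Fix a pair $z$. Let $\cE(z)$ be the part of $\cE$ that comes from the visits to $z$.

Let $w$ be a right window in which $z$ is visited $n_w\ge1$ times. The \emph{host} of $w$ is the smallest window $W\supset w$ in which $z$ is visited at least $Kn_w$ times after the end of $w$. A host necessarily contains $w^+$. Set $m_w=p_zd_W$ if $w$ has a host $W$, and $m_w=U$ if it has none.

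Let $j$ be the scale of $w$ and let $t\in w$. Then $d_{w^-}=e^{j+1}_t-e^j_t$. Both terms lie between $0$ and $d_{w^+}$, and $p_zd_{w^+}\le m_w$. We apply Lemma~\ref{lem:ent}(iii) to each term, and use $\sqrt{8m_wE/k}\le E/K+2Km_w/k$. By \eqref{eq:est},
\[
p_zd_{w^-}-\ell_{t,w}(z)\le C\Big[\frac{Km_w}{k+1}+\frac{\Ent_z(e^j_t)+\Ent_z(e^{j+1}_t)}K+p_z(d_{w^+}-2m_w)_+\Big].
\]
Each value of $k$ is used for at most $L$ visits in $w$, so the terms $1/(k+1)$ sum to at most $LJ$. The visits to $z$ therefore contribute to $\mathrm{Err}$ at most
\begin{equation}\label{eq:errz}
C\Big[KLJ\sum_wm_w+\frac{\cE(z)}K+\sum_wn_w\,p_z(d_{w^+}-2m_w)_+\Big].
\end{equation}

\textbf{We first bound $\sum_wm_w$.} Say that $w$ is \emph{late} in a window $V\supseteq w$ if $z$ is visited fewer than $Kn_w$ times in $V$ after $w$. Across a late window, the number of visits that remain in $V$ is multiplied by less than $K/(K+1)$. This number is between $1$ and $T$ at the start of each late window. So at each scale, at most $1+(K+1)\log T\le2KJ$ windows are late in $V$.

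By minimality, a window with host $W$ is late in the half of $W$ that contains it. A window with no host is late in $W_0$. The increments of the windows of one scale sum to $v_T\le U$, so $\sum_Wp_zd_W\le JU$. Summing over the scale of $w$,
\[
\sum_wm_w\le J\,(4KJ\cdot JU+2KJ\cdot U)\le6KJ^3U .
\]

\textbf{We now bound the last sum in \eqref{eq:errz}.} Windows with no host contribute $0$. Fix a scale $j$ and a window $W$ of scale $j'$, and let $m=p_zd_W$. In the next display, $w$ ranges over the right windows of scale $j$ with host $W$, and $t$ over the visits to $z$ in $W$:
\[
\sum_wn_w\,p_z(d_{w^+}-2m)_+\le\frac1K\sum_t\sum_{w\text{ before }t}p_z(d_{w^+}-2m)_+\le\frac1K\sum_tp_z(e^{j'}_t-2m)_+\le\frac2K\sum_t\Ent_z(e^{j'}_t).
\]
The first inequality is the definition of a host. For the second, the parents $w^+$ are disjoint subwindows of $W$ that end before $t$, so their increments sum to at most $e^{j'}_t$. Also, $x\mapsto(x-2m)_+$ is nondecreasing and superadditive on $\mathbb R_+$. The third inequality is Lemma~\ref{lem:ent}(ii), as $p_ze^{j'}_t\le m$.

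Summing over $W$ and $j$ bounds the last sum in \eqref{eq:errz} by $2J\cE(z)/K$. We conclude by summing over $z$.
\end{proof}

\paragraph{End of the proof}
The update gives $1\le b_t(z_t)+v_{t+1}(s_t)-\ell_t(z_t)$. Hence
\[
T\le\sum_{t<T}b_t(z_t)+\mathrm{Err}-\Xi+\sum_{t<T}\big(v_{t+1}(s_t)-v_t(s_{t+1})\big).
\]
Each term of the last sum is at most $v_t(s_t)-v_{t+1}(s_{t+1})+2\|v_{t+1}-v_t\|_1$, so this sum is at most $2SU$. Take $K$ to be a large enough multiple of $J^3$. Lemmas~\ref{lem:budget} and~\ref{lem:err} then give $\mathrm{Err}\le T/4+CJ^{11}x$, with $x=SAD\log(SA/\delta)\ge e$. Since $J\le C\log(xT)$,
\[
T\le2\sum_{t<T}b_t(z_t)+Cx\log^{11}(xT).
\]
Considering the cases $T\le x^2$ and $T>x^2$ shows that the last term is at most $T/2+C'x\log^{11}x$. The theorem follows.\qed

\subsection{Proof of Theorem~\ref{th:collect}}

With probability $1-\delta$, Theorem~\ref{th:deplete} holds for all the runs. Let $c=\cC(q')$, so that $SA\le c\le\cC(q)+\rho SA(D+1)$. Let $\Psi_t=\sum_z\exp(-\rho N_t(z)/q'(z))$.

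At the end of run $\beta$ we have $g^\star(b_t)\le1$, so $\beta\Psi_t=\ip{q'}{b_t}\le c$. Run $\beta$ therefore starts with $\Psi\le\min(SA,2c/\beta)$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, we have $b_t(z_t)\le(2\beta/\rho)(\Psi_t-\Psi_{t+1})$. By Theorem~\ref{th:deplete}, run $\beta$ lasts at most
\[
\frac8\rho\min(\beta SA,2c)+\B\quad\text{steps.}
\]
At the end of a run with $\beta\ge e^\rho c$ we would have $\Psi_t\le e^{-\rho}$, and so $N_t\ge q'$. Thus only runs with $\beta<2e^\rho c$ take place, and their number is logarithmic. The first terms sum to at most $16c/\rho$ over $\beta\le c/(SA)$. There are at most $1+\log_2(2e^\rho SA)\le C\rho$ other runs, and each has a first term of at most $16c/\rho$. The total is at most $Cc+\B$.\qed

\subsection{Proof of Theorem~\ref{th:sim}}\label{app:sim}

The next lemma is a slightly weaker form of a proposition of \cite{Wang26}. We include a proof for completeness.

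\begin{lem}\label{lem:counts}
For any online algorithm, with probability at least $1-\delta$, the counts of the first $T$ steps satisfy $\cC(N_T)\le3T+CD(S\log(D+1)+\log(1/\delta))$ for all $T$.
\end{lem}

\begin{proof}
Let $b\ge0$ with $g^\star(b)\le1$. Let $h\in[0,D]^{\cS}$ solve \eqref{eq:bellman}, and let $f=\lfloor D-h\rfloor/2$. Then $0\le b(z)\le2(1+p_zf-f(z))$ for all $z$. There are at most $(D+1)^S$ such vectors $f$, and we apply Lemma~\ref{lem:drift} to each of them. By a union bound, for all such $b$ and all $T$,
\[
\ip{N_T}b\le2\Big(T+D+T/4+18D\log\frac{3(D+1)^S}\delta\Big).\qedhere
\]
\end{proof}

\paragraph{Proof of (i)}
Attach to each pair $z$ an infinite i.i.d.\ sequence with law $p_z$, and use it for the successive visits to $z$ in step 2. These sequences are independent of each other, of step 1 and of the coins. The table that step 3 builds from them has the stated conditional law. The trajectory of \textsc{Collect} only determines when its entries are revealed.

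\paragraph{Proof of (ii)}
With probability $1-\delta/3$, Theorem~\ref{th:deplete} and Lemma~\ref{lem:counts} hold for each of the $P$ runs of step 1.

Consider run $\beta$, and let $m$ be the value of $1+N_t$ when it starts. Then $g^\star(1/m)\le2/\beta$. This is trivial for $\beta=1$, and it follows from the previous run otherwise. Let $N'$ be the counts of the first $T$ steps of the run. We use $1/y\le2\log(1+1/y)$ for $y\ge1$, then Jensen's inequality, then $\ip{N'}{1/m}\le2\cC(N')/\beta$. The reward collected in these steps is at most
\[
2\beta\sum_z\log\Big(1+\frac{N'(z)}{m(z)}\Big)\le2\beta SA\log\Big(1+\frac{2(3T+\B)}{\beta SA}\Big)\le8\beta SA+\frac T8+\B ,
\]
where the last step uses $\log(1+y)\le4+y/96$. Theorem~\ref{th:deplete} now gives $T\le64\beta SA+\B$.

So step 1 ends within $256SAn+\B$ steps. By Lemma~\ref{lem:counts} and sublinearity, $\cC(1+N)\le C\,SAn+\B$. The last run has $\beta\ge n$, so $\kappa(\lambda)\le1+g^\star(n/(1+N))\le2$.

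In step 2, $q(z)$ is binomial with mean at most $1+N(z)$, so $\bE\exp(q(z)-2(1+N(z)))\le1$. With probability $1-\delta/3$, we thus have $q\le2(1+N)+\log(3SA/\delta)$. This gives $\cC(q)\le C\,SAn+\B$, and Theorem~\ref{th:collect} concludes.\qed

\section{Complements for Section~\ref{sec:algos}}

\subsection{Proof of Theorem~\ref{th:convert}}\label{app:convert}

Let $\eta=1/\lceil5/\varepsilon\rceil\in[\varepsilon/6,\varepsilon/5]$ and $\delta_k=\delta/(4k^2)$. In stage $k=1,2,\dots$, we call $\textsc{Simulate}(2^k,\delta_k)$. We then make at most $7/\varepsilon$ runs of $\mathsf{Alg}$, described below, each with accuracy $\eta$ and confidence $\delta_k\varepsilon/7$. All runs read the simulated table. If one of them asks for more than $2^k$ samples of a pair, we go to the next stage.

By Theorem~\ref{th:sim}(i), conditionally on $\lambda$, each run sees a true generative model of $\cM^\lambda$. Since $\sum_k2\delta_k\le\delta$, with probability $1-\delta$ all the guarantees of \textsc{Simulate} and of $\mathsf{Alg}$ hold. By Lemma~\ref{lem:lazy}(i), the algorithm then stops at the latest in the stage $k$ of the statement. Summing Theorem~\ref{th:sim}(ii) over the stages bounds the number of steps.

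\paragraph{Target problem}
We make one run, with rewards $r^i_{c_i}$ and the same targets. By Lemma~\ref{lem:lazy}(ii), this instance is feasible if and only if the original one is. If the run returns $\widetilde\pi$, then $\pi$ meets every target within $2\eta\le\varepsilon$ by Lemma~\ref{lem:lazy}(iii).

\paragraph{Best policy identification}
We make one run for each $c\in\{0,\eta,2\eta,\dots,1\}$. It uses $(\cM^\lambda,r_c)$ with one more action in every state, which stays in place and has reward $c$. Let $\pi_c$ be its output.

If $\pi_c$ uses the new action in some state, its gain there is $c$. The optimal gain of $(\cM^\lambda,r_c)$ is then at most $c+\eta$, so $g^\star\le c+2\eta$. Otherwise we call $c$ \emph{accepted}. The enlarged MDP has optimal gain at least $c$, so Lemma~\ref{lem:lazy}(iii) then gives $g_{\pi_c}\ge c-2\eta$ in $\cM$.

We return $\pi_c$ for the largest accepted $c$. Either $c=1$ or $c+\eta$ is not accepted, so $g^\star\le c+3\eta$. Thus $\pi_c$ is $5\eta$-optimal. If no $c$ is accepted, then $g^\star\le2\eta$ and we return any policy.\qed

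\subsection{Proof of Theorem~\ref{th:rf}}\label{app:rf}

\begin{lem}\label{lem:concave}
Let $p,p'$ be distributions on $\cS$ with $\|\sqrt p-\sqrt{p'}\|_2\le2\zeta$. Let $H>0$, $h\in[0,H]^{\cS}$, $\theta\in(0,1]$ and $\psi(x)=x-\theta x^2/(2H)$. Then $\psi'\in[1-\theta,1]$ on $[0,H]$, and for every $x\in[0,H]$,
\[
p'\psi(h)-\psi(x)\le\psi'(x)(ph-x)+12\zeta^2H/\theta .
\]
\end{lem}

\begin{proof}
Let $\sigma^2$ be the variance of $h$ under $p$. As $\psi$ is a concave quadratic,
\[
p\psi(h)=\psi(ph)-\frac{\theta\sigma^2}{2H}\le\psi(x)+\psi'(x)(ph-x)-\frac{\theta\sigma^2}{2H}.
\]
The vector $F=\psi(h)-\psi(ph)$ satisfies $|F|\le|h-ph|\le H$. Write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. The Cauchy--Schwarz inequality gives
\[
(p'-p)\psi(h)=(p'-p)F\le4\zeta\sigma+4\zeta^2H\le\frac{\theta\sigma^2}{2H}+\frac{12\zeta^2H}\theta.\qedhere
\]
\end{proof}

\paragraph{Proof of (i)}
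By \cite{Agrawal}, the empirical distribution $\widehat p$ of $n$ samples from a law $p$ on $S$ points satisfies $\bE\exp(\frac n2\mathrm{KL}(\widehat p,p))\le2^{S-1}$. Also $\|\sqrt{\widehat p}-\sqrt p\|_2^2\le\mathrm{KL}(\widehat p,p)$. So with probability $1-\delta$, Theorem~\ref{th:sim}(ii) holds and $p^\lambda_z\in\cB_z$ for all $z$. This event does not involve $r$.

Take $p'=p^\lambda_z$ in \eqref{eq:cert}. We average the first inequality against any flow of $\cM^\lambda$, and the second against any stationary distribution of $\pi$. Lemma~\ref{lem:lazy}(iii) then shows that $\widehat\pi_r$ is $4\eta_r$-optimal.

It remains to exhibit a narrow certificate. Let $c=g^\star(r)$ and $H=H_r+1$. Let $h\in[0,H]^{\cS}$ solve \eqref{eq:bellman}, and let $\pi$ be greedy for $h$. Multiplying by $\lambda(z)$ gives $p^\lambda_zh-h(z)\le c-r_c(z)\in[-1,1]$, with equality on the pairs played by $\pi$.

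Let $\theta=\zeta\sqrt{12H}$, and suppose first that $\theta\le1$. We apply Lemma~\ref{lem:concave} with $p=p^\lambda_z$, to $h$ at $x=h(z)$ and to $H-h$ at $x=H-h(z)$. It shows that $\overline h=\psi(h)$ and $\underline h=-\psi(H-h)$ satisfy \eqref{eq:cert} with width $\theta+12\zeta^2H/\theta=2\theta$. If $\theta>1$, the vectors $\overline h=\underline h=0$ do. Hence $\eta_r\le4\theta$, which proves (i).

\paragraph{Proof of (ii)}
We first bound the diameter. In stage $k=1,2,\dots$, we build the balls \eqref{eq:balls} with $n=2^k$ and with $\delta/(4k^2)$ in place of $\delta$. Let $\zeta_k$ be their radius. With probability $1-\delta/2$, the event used in (i) holds in all stages.

The stage \emph{passes} if for every state $x$ there is $f\in[0,\zeta_k^{-2}]^{\cS}$ such that each $s\ne x$ has a pair $z=(s,a)$ with $p'f-f(s)\le-1$ for all $p'\in\cB_z$. In that case $\cM^\lambda$ has diameter at most $\zeta_k^{-2}$, so $D\le\zeta_k^{-2}$ by Lemma~\ref{lem:lazy}(i).

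Conversely, suppose that $\zeta_k^{-2}\ge384D$. Let $V\in[0,4D]^{\cS}$ be the optimal time to reach $x$ in $\cM^\lambda$. For its optimal actions, Lemma~\ref{lem:concave} with $H=4D$ and $\theta=1/2$ gives
\[
p'\psi(V)-\psi(V(s))\le-\tfrac12+96\zeta_k^2D\le-\tfrac14 .
\]
So the stage passes, with $f=4\psi(V)$.

Let $\widehat D=\zeta_k^{-2}$ for the first stage that passes. As $\zeta_1^{-2}<1$ and $\zeta_{k+1}^{-2}\le2\zeta_k^{-2}$, we have $D\le\widehat D\le768D$. Then $2^k=2\widehat D(S+\log(8SAk^2/\delta))$, so these stages take at most $C\,SAD(S+\log(A/\delta))+\B$ steps. We finally apply (i) with confidence $\delta/2$ and $n=\lceil C\widehat D(S+\log(A/\delta))/\varepsilon^2\rceil$. The output is $\varepsilon$-correct because $H_r+1\le2\widehat D$ for all $r$.\qed

\section{Complements for Section~\ref{sec:lower}}\label{app:lower}

Both constructions use a complete binary tree. In an internal node, action 1 leads to the left child and all other actions lead to the right child. We set $\gamma=2/D$.

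\subsection{Proof of Theorem~\ref{th:lbrf}}

The argument adapts the packing method of \cite{Jin20}. The tree has $2m$ leaves, of which $m$ are \emph{sources} and $m$ are \emph{sinks}. In a sink, every action moves to the root with probability $\gamma$ and stays otherwise. In a source, action 1 moves to the root. Each other pair $z$ of a source moves to sink $y$ with probability $\gamma\nu_z(y)$, and stays with probability $1-\gamma$. The diameter is at most $1/\gamma+2\log_2(2m)\le D$.

By the Gilbert--Varshamov bound, there are at least $e^{m/16}$ vectors $u\in\{\pm1\}^{m/2}$ with pairwise Hamming distances at least $m/8$. Each gives a distribution $(1+\alpha(u,-u))/m$ on the sinks, where $\alpha=100\varepsilon$. Let $\Theta$ be the family of MDPs in which every $\nu_z$ is one of these distributions. Then $\log|\Theta|\ge m^2(A-1)/16$.

\textbf{No map is $\varepsilon$-correct for two members of $\Theta$.} Let $\cM$ and $\cM'$ differ at $z$, with distributions $\nu\ne\nu'$. Give reward $f(y)=\frac12\mathbf 1\{\nu(y)>\nu'(y)\}$ to sink $y$, reward $1$ to $z$, and reward $c=\frac12+\frac14\ip{\nu+\nu'}f$ to all other pairs. Let $\Delta=\frac12\ip{\nu-\nu'}f\ge\alpha/16>6\varepsilon$.

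A flow $\mu$ of $\cM$ puts mass at least $\mu(z)\nu(y)$ on sink $y$. Since $f\le c$,
\[
\ip\mu r-c\le\mu(z)(1+\ip\nu f-2c)=\Delta\mu(z),
\]
with equality if the sinks are entered only through $z$. Likewise, a flow of $\cM'$ satisfies $\ip\mu r-c\le-\Delta\mu(z)$. The policy that cycles through $z$ has $\mu(z)\ge1/3$, so $g^\star\ge c+\Delta/3$ in $\cM$. Cycling through action 1 of a source shows that $g^\star\ge c$ in $\cM'$.

The long-run frequency $\omega$ of $z$ under a stationary policy started at the root is the same in $\cM$ and $\cM'$, because all sinks behave alike. If the policy is $\varepsilon$-optimal in both, then $\Delta/3-\varepsilon\le\Delta\omega\le\varepsilon$. This contradicts $\Delta>6\varepsilon$.

\textbf{We conclude with Fano's inequality.} Draw the MDP uniformly from $\Theta$. The algorithm identifies it from $T$ transitions with probability at least $1/2$. Each transition has KL divergence at most $\gamma\alpha^2$ to the same transition in the MDP where all $\nu_z$ are uniform. The mutual information between the MDP and the data is thus at most $T\gamma\alpha^2$. Hence $T\gamma\alpha^2\ge\frac12\log|\Theta|-\log2\ge m^2(A-1)/64$.\qed

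\subsection{Proof of Theorem~\ref{th:lbsim}}

The tree has $m$ leaves, there is one more state $y$, and the agent starts at the root. In a leaf, action 1 moves to the root and the other actions stay in place. The exception is one such pair $z^\star$, which moves to $y$ with probability $\gamma$ and stays otherwise. In $y$, action 1 moves to the root. The other actions stay in $y$ in $\cM_1$, and move to the root in $\cM_2$. Both diameters are at most $1/\gamma+\log_2(2m)\le D$.

Let $E$ be the event that the algorithm stops within $T$ steps, with $\lambda(y,2)\ge1/2$ and $X_{(y,2),1}=y$. In $\cM_1$ the point mass at $(y,2)$ is a flow, so $\kappa(\lambda)\le2$ forces $\lambda(y,2)\ge1/2$. Thus $E$ has probability at least $3/4$ in $\cM_1$. By Theorem~\ref{th:sim}(i), it has probability at most $1/2$ in $\cM_2$. The two MDPs agree until $y$ is reached, so $y$ is reached within $T$ steps with probability at least $1/4$.

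Now run the algorithm for at most $T$ steps with $\gamma$ replaced by $0$. Choose $z^\star$, among the $m(A-1)$ candidates, with the fewest expected visits in this run. By coupling, $y$ is reached in $\cM_1$ within $T$ steps with probability at most $\gamma T/(m(A-1))$. Hence $T\ge m(A-1)D/8$.\qed

\section{Auxiliary results}\label{app:aux}

The first result is a standard form of Freedman's inequality. It follows from $e^x\le1+x+x^2$ for $x\le1$ and from Ville's inequality.

\begin{lem}\label{lem:freedman}
Let $(\xi_t)$ be martingale differences with $|\xi_t|\le1/\theta$ and conditional variances $\sigma_t^2$. With probability at least $1-\delta$, for all $T$, $\ \sum_{t<T}\xi_t\le\theta\sum_{t<T}\sigma_t^2+\log(1/\delta)/\theta$.
\end{lem}

\begin{lem}\label{lem:drift}
Let $f_0\le f_1\le\dots$ be vectors in $[0,U]^{\cS}$, with $f_t$ known at time $t$ and $f_t(z)-p_zf_t\le1$ for all $z$. With probability at least $1-\delta$, for all $T$,
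\[
\Big|\sum_{t<T}\big(p_{z_t}f_t-f_t(s_{t+1})\big)\Big|\le T/4+18U\log(3/\delta).
\]
\end{lem}

\begin{proof}
Let $V_T=\sum_{t<T}\Var_{z_t}(f_t)$ and $\xi_t=p_{z_t}f_t^2-f_t(s_{t+1})^2$. The assumption gives $\Var_z(f_t)\le p_zf_t^2-f_t(z)^2+2U$. As $f_t\le f_{t+1}$, summing gives $V_T\le2UT+U^2+\sum_{t<T}\xi_t$. We have $|\xi_t|\le U^2$, and the conditional variance of $\xi_t$ is at most $4U^2\Var_{z_t}(f_t)$. Lemma~\ref{lem:freedman} with $\theta=1/(8U^2)$, at level $\delta/3$, yields $V_T\le4UT+2U^2+16U^2\log(3/\delta)$. We then apply Lemma~\ref{lem:freedman} with $\theta=1/(16U)$ to both signs of the sum in the statement.
\end{proof}

\begin{lem}\label{lem:ent}
Let $f\in[0,U]^{\cS}$, $m\ge p_zf$ and $k\ge1$. Then
\begin{enumerate}
\item[(i)] $\Var_z(f)\le2U\Ent_z(f)$,
\item[(ii)] $p_z(f-2m)_+\le2\Ent_z(f)$,
\item[(iii)] $\dev_{z,k}(f)\le\sqrt{8m\Ent_z(f)/k}+4p_z(f-2m)_+$.
\end{enumerate}
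\end{lem}

\begin{proof}
Let $X=f(x_1)$ with $x_1\sim p_z$, and let $a=\bE X$. We may assume that $a>0$. Taylor's formula gives $x\log(x/a)-x+a\ge(x-a)^2/(2\max(x,a))$. Therefore
\[
\bE\frac{(X-a)^2}{\max(X,a)}\le2\Ent_z(f).
\]
This proves (i). It also proves (ii), because $(x-a)^2/x\ge x-2a$.

For (iii), split $X-a$ into $Y=(X-a)\mathbf 1\{X\le4m\}$ and $Y'=(X-a)\mathbf 1\{X>4m\}$. Centering the two parts separately gives $\dev_{z,k}(f)\le\sqrt{\bE Y^2/k}+2\bE Y'$. The display gives $\bE Y^2\le8m\Ent_z(f)$, and $0\le Y'\le2(X-2m)_+$.
\end{proof}

\end{document}
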